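# The Distinct Vectors Dichotomy

Claude

*Autonomous unpublished manuscript*

## A Short Proof by Counting Deleted Dimensions

## Abstract

The Distinct Vectors problem asks for a smallest set of dimensions in which $n$ given $d$-dimensional points remain pairwise different. For binary data, Froese [Fro12] proved a dichotomy: the problem is solvable in $O(n^3d)$ time if all pairwise Hamming distances are at most three, and it is NP-hard for every larger bound. We give a simpler proof of both halves. A count on three points shows that, in the first case, at most two non-constant dimensions can be deleted, so brute force already achieves the stated running time. Hardness follows by a direct reduction from Independent Set. The same ideas yield a linear-time algorithm and extend the dichotomy to every alphabet of constant size.

## 1 Introduction

Picture a gardener who keeps a card for each of her apple varieties, with answers to a long list of yes-or-no questions. She would like to strike out as many questions as possible without making two cards identical. Her varieties are close relatives: any two cards disagree in at most three answers. She begins with the questions that have the same answer on every card. How many more can go? We will see that it is never more than two, however large her orchard is. This explains why her task is computationally easy.

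### 1.1 The Problem and the Dichotomy

The gardener faces a dimension reduction problem from the feature selection framework of Charikar et al. [CGK+00].

> **Distinct Vectors**
> **Input:** A set $S\subseteq\Sigma^d$ of $n$ points and $k\in\mathbb N$.
> **Question:** Can one choose at most $k$ dimensions such that any two points of $S$ differ in a chosen dimension?

Let $\sigma:=|\Sigma|\ge 2$, and let $f$ be an upper bound on the Hamming distance between points of $S$. Our subject is the following result [Fro12, Theorems 4.3 and 4.4].

**Theorem 1.1 (Froese).** *For a binary alphabet, Distinct Vectors can be solved in $O(n^3d)$ time if $f\le3$, and it is NP-hard for every fixed $f\ge4$.*

### 1.2 Overview and Results

Section 2 fixes the notation. The complete proof of Theorem 1.1 consists of Lemma 3.1 and Theorems 3.2 and 3.3. Its only outside ingredients are radix sort and the NP-hardness of Independent Set. Sections 3.3 and 4 contain further consequences of the method, which that proof does not need. Table 1.1 lists the results.

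**Table 1.1:** Results for Distinct Vectors (▷ new proof, ▶ new statement to our knowledge). The parameter $t:=d-k$ is the number of dimensions to delete.

| Alphabet | Distance | Result | Reference |
|---|---|---|---|
| $\sigma=2$ | $f\le3$ | ▷ $O(n^3d)$ time | Theorem 3.2 |
| $\sigma=2$ | $f\ge4$ | ▷ NP-hard, W[1]-hard for $t$ | Theorem 3.3, Corollary 3.4 |
| $\sigma=2$ | $f\le3$ | ▶ $O(nd)$ time | Proposition 3.5 |
| $\sigma$ constant | $f\le3$ | ▶ $O(n^{\sigma+1}d)$ time | Theorem 4.2 |

### 1.3 Related Work

The original proof for $f\le3$ [Fro12] moves one point to the origin and splits the others into three classes by their number of 1's. A lemma on intersecting set families shows that each class is either small or a sunflower. The algorithm then branches over the possible selections for each class.

Froese, van Bevern, Niedermeier, and Sorge published the dichotomy in [FBNS13]. They later refined it by also taking the minimum Hamming distance into account [FBNS16]; we do not treat this refinement. Their proof again analyzes the weight classes, now using Deza's theorem on sunflowers, and again gives $O(n^3d)$ time for $f\le 3$. These proofs determine the structure of the whole dataset in order to find the dimensions to keep. Ours bounds the number of dimensions that can be deleted. For this it suffices to look at three points, with no weight classes, no sunflowers, and no separate treatment of small families. The counting device, summing distances dimension by dimension, is familiar from Plotkin's bound [Plo60].

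For $f\ge4$, both [Fro12] and [FBNS16] reduce from Distance-3 Independent Set, whose hardness is derived from that of Induced Matching [Cam89, MT09]. We need neither intermediate problem. Our reduction borrows an idea of Charikar et al. [CGK+00], also used in [Fro12, Theorem 4.1] and [PS20]: each constraint is represented by two points that carry a common label in dimensions which every solution must select. Those reductions do not bound the distances by a constant. We obtain distance four by writing the labels in unary and giving one endpoint of an edge to each of the two points.

## 2 Preliminaries

**Points and Dimensions.** The *Hamming distance* $\Delta(x,y)$ is the number of dimensions in which $x$ and $y$ differ. We write $\Delta_T(x,y)$ if only the dimensions in a set $T$ are counted. A dimension is *constant* if all points of $S$ agree in it. As in [Fro12], arithmetical operations take constant time.

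**Deletable Sets.** A set $T$ of dimensions is *deletable* if any two points of $S$ differ in some dimension outside $T$. Thus, $(S,k)$ is a "yes"-instance if and only if there is a deletable set of size at least $d-k$.

**Independent Set.** The following problem is NP-hard [GJ79] and W[1]-hard with respect to $t$ [DF99].

> **Independent Set**
> **Input:** A graph $G=(V,E)$ and a natural number $t\le|V|$.
> **Question:** Does $G$ have at least $t$ pairwise non-adjacent vertices?

## 3 The Dichotomy on a Binary Alphabet

### 3.1 A Polynomial-Time Algorithm

The algorithm rests on one combinatorial lemma.

**Lemma 3.1.** *Let $S\subseteq\{0,1\}^d$ have no constant dimension and pairwise distances at most three. Then every deletable set has at most two elements.*

*Proof.* Suppose that a deletable set $T$ contains three dimensions $i,j,\ell$.

First, some points $x,y\in S$ differ in both $i$ and $j$. Indeed, take two points that differ in $i$. If they agree in $j$, then a third point differs from both of them in $j$, and it differs from one of them in $i$.

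The points $x$ and $y$ also differ outside $T$. This accounts for three differences, so they agree in $\ell$. Choose $z\in S$ that differs from them in $\ell$.

One binary dimension cannot distinguish three points. Hence, there are at least two dimensions outside $T$ in which $x,y,z$ are not all equal. Together with $i,j,\ell$, we have five such dimensions. Each of them distinguishes exactly two of the three pairs, which gives the contradiction

$$10\le\Delta(x,y)+\Delta(y,z)+\Delta(x,z)\le9.\qquad\square$$

The bound is attained by $S=\{000,111\}$. The tractable half of the dichotomy now follows by brute force.

**Theorem 3.2.** *For $\sigma=2$ and $f\le3$, Distinct Vectors can be solved in $O(n^3d)$ time.*

*Proof.* Remove the constant dimensions in $O(nd)$ time; they distinguish no pair. Fix a point $x_1\in S$. In each of the $d'$ remaining dimensions, some point differs from $x_1$, so $d'\le3(n-1)$.

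By Lemma 3.1, a largest deletable set is among the $O(n^2)$ sets of at most two remaining dimensions. We test each such set $T$ in $O(nd)$ time by radix sorting the points on the dimensions outside $T$ and comparing neighbors. We answer "yes" if and only if some deletable $T$ satisfies $d'-|T|\le k$. □

### 3.2 NP- and W[1]-Hardness

Once distance four is allowed, the deletable sets can be exactly the independent sets of any given graph.

**Theorem 3.3.** *For $\sigma=2$ and every fixed $f\ge4$, Distinct Vectors is NP-hard.*

*Proof.* Let $(G=(V,E),t)$ be an instance of Independent Set. We use the set of dimensions $V\uplus E\uplus\{*\}$ and identify a point with the set of dimensions in which it is 1. The dataset $S$ consists of

$$\emptyset,\quad\{*\},\qquad\text{and}\qquad\{e,*\},\quad\{e,u\},\quad\{e,v\}\quad\text{for each edge }e=\{u,v\}.$$

No point has more than two 1's, so all distances are at most four.

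The points $\emptyset$ and $\{*\}$ differ only in $*$, and the points $\{*\}$ and $\{e,*\}$ differ only in $e$. Hence, every deletable set lies in $V$. The dimensions in $E\cup\{*\}$ distinguish all pairs of points except the pairs $\{e,u\},\{e,v\}$ with $e=\{u,v\}$, and such a pair differs exactly in $u$ and $v$. Therefore, a set is deletable if and only if it is a subset of $V$ that does not contain both endpoints of any edge.

Setting $k:=d-t$ completes the reduction, which runs in polynomial time. □

*Remark.* One can also make the largest distance exactly $f$. Assume $E\neq\emptyset$, add $f-2$ new dimensions, and add one point that is 1 precisely in these. Its largest distance to an old point is $f$. The new dimensions distinguish no old points. One of them is needed to distinguish the new point from $\emptyset$, and one suffices to distinguish it from all old points. So it only remains to increase $k$ by one.

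Theorems 3.2 and 3.3 together prove Theorem 1.1. Since the reduction in Theorem 3.3 preserves $t$, we also recover [Fro12, Corollary 4.5].

**Corollary 3.4.** *For $\sigma=2$ and every fixed $f\ge4$, Distinct Vectors parameterized by $t$ is W[1]-hard.*

### 3.3 A Linear-Time Algorithm

Replacing the repeated sorting in Theorem 3.2 by a table makes the running time linear in the input size.

**Proposition 3.5.** *For $\sigma=2$ and $f\le3$, Distinct Vectors can be solved in $O(nd)$ time.*

*Proof.* Keep only the $d'\le3(n-1)$ non-constant dimensions, as before. Let $D(x,y)$ be the set of dimensions in which $x$ and $y$ differ. Compute $D(x,x_1)$ for all $x\in S$ in $O(nd)$ time. These sets have at most three elements, so each $D(x,y)$ is obtained in constant time as the symmetric difference of $D(x,x_1)$ and $D(y,x_1)$.

Mark all sets $D(x,y)$ of size one or two in a $d'\times d'$ table. A set of at most two dimensions is deletable if and only if none of its at most three non-empty subsets is marked. The total time is therefore $O(nd+n^2)$.

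It remains to see that $n\le2(d+1)$, which follows from the standard bound for equidistant points. Let $y_0,\dots,y_m$ be points of $S$ whose numbers of 1's have the same parity. Their pairwise Hamming distances are even, and hence equal to two. So the Gram matrix of $y_1-y_0,\dots,y_m-y_0\in\mathbb R^d$ has 2's on the diagonal and 1's elsewhere. This matrix is positive definite, which implies $m\le d$. □

## 4 The Dichotomy on a Larger Alphabet

Froese et al. [FBNS16] asked whether their polynomial-time cases extend to non-binary alphabets. For $f\le3$ and constant $\sigma$ they do. We repeat the construction from Lemma 3.1 with one point $z$ for each further deleted dimension.

**Lemma 4.1.** *Let $S\subseteq\Sigma^d$ have no constant dimension and pairwise distances at most three. Then every deletable set has at most $\sigma$ elements.*

*Proof.* Let $T$ be deletable with $|T|\ge2$, and fix two dimensions $i,j\in T$. Any two points differ outside $T$, so $\Delta_T\le2$ on $S$. The first step in the proof of Lemma 3.1 works over every alphabet and gives points $x,y$ that differ in both $i$ and $j$. They agree in the rest of $T$.

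For each $\ell\in T\setminus\{i,j\}$, choose a point $z_\ell$ that differs from $x$ and $y$ in $\ell$. In the sum

$$\Delta_T(z_\ell,x)+\Delta_T(z_\ell,y)\le4,$$

dimension $\ell$ contributes two, and $i$ and $j$ contribute at least one each. Hence, both summands equal two, and $z_\ell$ agrees with $x$ and $y$ in $T\setminus\{i,j,\ell\}$. In particular, for $\ell\ne m$, the points $z_\ell$ and $z_m$ differ in both $\ell$ and $m$.

Thus, $x$, $y$, and the $z_\ell$ are $|T|$ points that pairwise differ in two dimensions of $T$, and so in exactly one dimension outside $T$. This outside dimension is the same for all pairs: if two of the points differed from $x$ in different outside dimensions, then they would differ from each other in both. The $|T|$ points therefore carry different symbols in one dimension, which gives $|T|\le\sigma$. □

This bound is also attained: take the $\sigma$ unit vectors of length $\sigma$ and append a different symbol to each.

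**Theorem 4.2.** *For every fixed $\sigma\ge2$, Distinct Vectors can be solved in $O(n^{\sigma+1}d)$ time if $f\le3$, and it is NP-hard for every fixed $f\ge4$.*

*Proof.* For $f\le 3$, run the algorithm of Theorem 3.2 on the $O(n^\sigma)$ sets of at most $\sigma$ non-constant dimensions. This is correct by Lemma 4.1. Hardness follows from Theorem 3.3. □

## 5 Conclusion

The threshold between distances three and four has a simple cause. Up to distance three, at most two non-constant binary dimensions can be deleted, and at most $\sigma$ over an alphabet of size $\sigma$. From distance four on, the deletable sets can be the independent sets of an arbitrary graph.

**Future Work.** The exponent in Theorem 4.2 grows with the alphabet size. We leave open whether the case $f\le3$ is fixed-parameter tractable with respect to $\sigma$. It would also be interesting to find a similarly short argument for the cases of large minimum distance in [FBNS16].
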